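\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rx}{\mathbf{R_x}}
\newcommand{\Rxy}{\mathbf{R_{xy}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\sect}[1]{\begin{center}\bf #1\end{center}}
\newcommand{\subsect}[1]{\medskip\noindent{\bf #1}\par}

\begin{document}

\begin{center}
{\Large\bf Conditional Uncorrelation and Exact Subset Selection\\ from a Single Row Reduction}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\sect{Abstract}

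Wang, Liu, Zhang, Zheng and Wang showed that the relative mean square error of a regression on $k$ predictors is a ratio of two correlation determinants. They also showed that a triangular recurrence evaluates this ratio for $m$ responses in about $\frac16k^3+\frac12mk^2$ multiplications. We prove the whole result, including the exact operation counts, from one row reduction of the correlation matrix. Every row remains the list of inner products of some vector with the data, so the zeros created in that row certify that its pivot is a least squares minimum. No projection theorem, matrix inverse, partitioned determinant formula or orthogonal basis is needed. The ingredients are classical. The simplification concerns the identity and the algorithm together: for the identity alone, we do not obtain a shorter proof than the textbook one.

\medskip
{\bf Key words}: conditional uncorrelation, subset selection, Gaussian elimination, Gram determinant.

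\sect{1.\quad INTRODUCTION}

Elimination has been a tool of least squares since Gauss \cite{Stewart,Grcar}. The expression of a least squares error as a quotient of determinants goes back to Gram \cite{Gram,Gantmacher}. Both ideas are useful in sparse regression, where the errors of many candidate models must be compared.

Suppose that $n$ predictors and $m$ responses in $\mathbb{R}^d$ are given, and that $1\le k\le d-1$. For a response $\by$ and a candidate subset $\bx_1,\dots,\bx_k$, write
\begin{equation}
\by=\beta_0\one+\beta_1\bx_1+\dots+\beta_k\bx_k+\mathbf{e}.
\label{model}
\end{equation}
The least value of $\frac1d\mathbf{e}^T\mathbf{e}$ is denoted by $\MSE(\by,\hat\by)$, where $\hat\by$ is the best fit. Subset selection asks for the candidate that makes this value smallest.

Let $\Rx$ and $\Rxy$ be the correlation matrices of $(\bx_1,\dots,\bx_k)$ and $(\bx_1,\dots,\bx_k,\by)$. Wang et al.\ \cite{Wang} write $\omega^2$ for the determinant of a correlation matrix and call $\omega$ the unsigned uncorrelation coefficient. With $\sigma_\by^2$ the variance of $\by$, their main result is
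\begin{equation}
\frac{\MSE(\by,\hat\by)}{\sigma_\by^2}
=\frac{\omega^2(\bx_1,\dots,\bx_k,\by)}{\omega^2(\bx_1,\dots,\bx_k)}
=\frac{\det\Rxy}{\det\Rx},
\label{main}
\end{equation}
together with a recurrence that computes the ratio from the correlations at a cost independent of $d$. They derive Eq.~(\ref{main}) from the normal equations and a partitioned determinant, which is also the route recalled in the recent paper \cite{Shimono}. They prove the recurrence by a separate induction with several auxiliary sequences.

Shorter arguments can be assembled from known material, namely Gram's formula and the symmetric triangular factorization \cite{GVL}. Madar \cite{Madar} describes the triangular factor of a correlation matrix through ratios of determinants. The work closest to ours is that of Pursell and Trimble \cite{PT}, who showed that eliminating in a Gram matrix orthogonalizes the underlying vectors. We borrow their idea of letting a vector accompany each row.

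In this paper, that idea is used to make the algorithm prove the formula. Lemmas 1 and 2 below contain the two lemmas of \cite{Wang}, and Section 4 recovers the operation counts and compares the proofs. None of the cited results is assumed. About determinants we use only their invariance under adding a multiple of one row to another, and their value on triangular matrices.

\sect{2.\quad CONDITIONAL UNCORRELATION}

Assume that $\by$ is not constant and that $\one,\bx_1,\dots,\bx_k$ are linearly independent. These are exactly the conditions under which Eq.~(\ref{main}) is defined (see Section 3.2). Put $\ip{\bu}{\bv}=\frac1d\bu^T\bv$ and $\|\bu\|^2=\ip{\bu}{\bu}$. Standardize the data by their means and standard deviations, taken with divisor $d$:
\[
\bz_i=\frac{\bx_i-\mu_i\one}{\sigma_i}\quad(1\le i\le k),
\qquad
\bz_{k+1}=\frac{\by-\mu_\by\one}{\sigma_\by}.
\]
Then $\bz_1,\dots,\bz_k$ are independent, and $\Rxy$ has entries $\rho_{ip}=\ip{\bz_i}{\bz_p}$. Let
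\[
A_i=\bz_i+\operatorname{span}(\bz_1,\dots,\bz_{i-1}),\qquad 1\le i\le k+1.
\]
The possible residuals in Eq.~(\ref{model}) are the vectors $c\one+\sigma_\by\bv$ with $c\in\mathbb{R}$ and $\bv\in A_{k+1}$. Since $\bv$ has mean zero, such a residual has mean square $c^2+\sigma_\by^2\|\bv\|^2$. The regression problem is therefore to minimize $\|\bv\|^2$ on $A_{k+1}$.

Now apply ordinary elimination to $M=\Rxy$. Step $j$, for $j=1,\dots,k$, subtracts $M_{ij}/M_{jj}$ times row $j$ from each row $i>j$. After $i-1$ steps, row $i$ begins with $i-1$ zeros and does not change again. Call its diagonal entry the pivot $\delta_i$.

\medskip
\noindent{\bf Lemma 1.} The pivots $\delta_1,\dots,\delta_k$ are positive, so all $k$ steps can be performed, and
\begin{equation}
\frac{\MSE(\by,\hat\by)}{\sigma_\by^2}=\delta_{k+1}=\frac{\det\Rxy}{\det\Rx}.
\label{pivot}
\end{equation}

\begin{proof}
Write $\row(\bu)=(\ip{\bu}{\bz_1},\dots,\ip{\bu}{\bz_{k+1}})$, which is linear in $\bu$. Row $i$ starts as $\row(\bz_i)$, and only multiples of earlier rows are subtracted from it. Hence it always equals $\row(\bu)$ for some $\bu\in A_i$.

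After $i-1$ steps, its leading zeros give $\ip{\bu}{\bv}=\ip{\bu}{\bz_i}=\delta_i$ for every $\bv\in A_i$, including $\bv=\bu$. Thus
\begin{equation}
\|\bu\|^2=\delta_i,
\qquad
\|\bv\|^2-\delta_i=\|\bv-\bu\|^2\ge0\quad(\bv\in A_i).
\label{key}
\end{equation}
For $i\le k$, independence gives $\bu\ne\mathbf{0}$, so $\delta_i>0$ and step $i$ is possible. For $i=k+1$, Eq.~(\ref{key}) gives the first equality in Eq.~(\ref{pivot}).

The steps preserve the determinants of $M$ and of its leading $k\times k$ block, and leave both triangular. So $\det\Rxy=\delta_1\cdots\delta_{k+1}$ and $\det\Rx=\delta_1\cdots\delta_k$.
\end{proof}

The other forms of the selection criterion in \cite{Wang} follow at once.

\medskip
\noindent{\bf Corollary 1.} The coefficient of determination $R^2=\sigma_{\hat\by}^2/\sigma_\by^2$ equals $1-\delta_{k+1}$. For a fixed response, the same subsets therefore minimize the error, minimize the determinant ratio and maximize $R^2$. If $\hat\by$ is not constant, so that its correlation with $\by$ is defined, then
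\begin{equation}
\omega(\by,\hat\by)=\frac{\omega(\bx_1,\dots,\bx_k,\by)}{\omega(\bx_1,\dots,\bx_k)}.
\label{cond}
\end{equation}

\begin{proof}
Take the final vector $\bu$ of the last row and put $\bw=\bz_{k+1}-\bu$, so that $\hat\by=\mu_\by\one+\sigma_\by\bw$. Since $\ip{\bu}{\bz_{k+1}}=\|\bu\|^2=\delta_{k+1}$, we have $\|\bw\|^2=\ip{\bw}{\bz_{k+1}}=1-\delta_{k+1}$. Hence $R^2$ and the squared correlation of $\by$ with $\hat\by$ both equal $1-\delta_{k+1}$, and $\omega^2(\by,\hat\by)=\delta_{k+1}$.
\end{proof}

Eq.~(\ref{cond}) is the formula of conditional uncorrelation. Regression coefficients are needed only for the winning subset. Taking inner products of $\sigma_\by\bw=\sum_{p\le k}\sigma_p\hat\beta_p\bz_p$ with $\bz_1,\dots,\bz_k$ gives the equations for them: $\sum_{p\le k}\rho_{ip}\sigma_p\hat\beta_p=\sigma_\by\rho_{i\by}$, where $\rho_{i\by}=\rho_{i,k+1}$.

\sect{3.\quad SUBSET SELECTION BY ROW REDUCTION}

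It remains to separate the work that depends on the response from the work that does not. For this we add up what the elimination subtracts from each entry.

\subsect{3.1 Method}

Let $U$ be the final triangular matrix, and for $j\le k$ put
\[
\eta_j=1/\delta_j,\qquad a_{jp}=\eta_jU_{jp},\qquad b_j=U_{j,k+1}.
\]

\noindent{\bf Lemma 2.} For $1\le i\le p\le k+1$,
\begin{equation}
U_{ip}=\rho_{ip}-\sum_{j<i}a_{ji}U_{jp}.
\label{entries}
\end{equation}
In particular,
\begin{equation}
b_i=\rho_{i\by}-\sum_{j<i}a_{ji}b_j\quad(1\le i\le k),
\qquad
\delta_{k+1}=1-\sum_{j=1}^k\eta_jb_j^2.
\label{rec}
\end{equation}

\begin{proof}
Step $j$ subtracts $\eta_jM_{ij}M_{jp}$ from $M_{ip}$ for $i,p>j$. So if the block with indices $\ge j$ is symmetric before the step, the block with indices $>j$ is symmetric after it. As $\Rxy$ is symmetric, at step $j$ we have $M_{ij}=M_{ji}=U_{ji}$, and the amount subtracted is $a_{ji}U_{jp}$. Summing over $j<i$ gives Eq.~(\ref{entries}). Eq.~(\ref{rec}) is the case $p=k+1$.
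\end{proof}

For $p\le k$, Eq.~(\ref{entries}) involves only the predictors. This proves that Algorithm~\ref{alg} is correct.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$\Rx$, and $\rho_{1\by},\dots,\rho_{k\by}$ for each response $\by$}
\KwOut{$\MSE(\by,\hat\by)/\sigma_\by^2$ for each response $\by$}
\For{$i\gets1$ \KwTo $k$}{
  $U_{ip}\gets\rho_{ip}-\sum_{j<i}a_{ji}U_{jp}$ for $p=i,\dots,k$\;
  $\eta_i\gets1/U_{ii}$, and $a_{ip}\gets\eta_iU_{ip}$ for $p=i+1,\dots,k$\;
}
\ForEach{response $\by$}{
  $b_i\gets\rho_{i\by}-\sum_{j<i}a_{ji}b_j$ for $i=1,\dots,k$\;
  output $1-\sum_{j\le k}\eta_jb_j^2$\;
}
\caption{Evaluation of one candidate subset}
\label{alg}
\end{algorithm}

\subsect{3.2 Scope of the Method}

The following two remarks match our statements with those of \cite{Wang}. The proofs above do not depend on them.

First, Lemma 2 of \cite{Wang} also allows rows $1,\dots,k$ to be rescaled, so that their diagonal entries become $1$, and it does not fix the order of the operations. After any such reduction, row $i$ is a nonzero multiple of $\row(\bv)$ for some $\bv\in A_i$, and the multiple is $1$ in the last row. As in Eq.~(\ref{key}), the leading zeros force $\bv$ to be the unique shortest vector of $A_i$. The outcome is therefore always $U$ with each row $i\le k$ multiplied by $\eta_i$. So our $a_{ji}$, $b_i$ and $\eta_i$ are those of \cite{Wang}.

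Second, suppose that the predictors are nonconstant but $\bz_1,\dots,\bz_k$ are dependent. This can happen even for independent predictors, such as $(1,0,0)^T$ and $(0,1,1)^T$. If a pivot $\delta_i$ with $i\le k$ vanishes, then $\bu=\mathbf{0}$ by Eq.~(\ref{key}). Row $i$ is then zero, and by the symmetry in the proof of Lemma 2 so is the column below the pivot. We skip the step and set $\eta_i=0$, as is usual for semidefinite matrices. Both proofs then go through, with the determinant identity read as $\det\Rxy=\delta_{k+1}\det\Rx$, and Algorithm~\ref{alg} still returns the exact relative error. In this case some $A_i$ with $i\le k$ contains $\mathbf{0}$, so $\det\Rx=0$ and the ratio in Eq.~(\ref{main}) is undefined.

\sect{4.\quad TIME COMPLEXITY ANALYSIS}

The correlations are computed once, in $O(dn(n+m))$ operations. As in \cite{Wang}, we count the remaining operations per candidate subset, treat subtractions as additions, and omit multiplication and division by $\delta_1=\eta_1=1$.

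\subsect{4.1 Work Shared by All Responses}

The entries $U_{ip}$ with $i\le p\le k$ take $\sum_{i=1}^k(i-1)(k-i+1)=\frac16(k^3-k)$ additions and as many multiplications. The $\eta_i$ take $k-1$ divisions. The $a_{ip}$ take $\sum_{i=2}^k(k-i)=\frac12(k-1)(k-2)$ multiplications.

\subsect{4.2 Work for Each Response}

The $b_i$ take $\frac12k(k-1)$ additions and as many multiplications. The output takes $k$ further additions and $2k-1$ further multiplications.

The totals are shown in Table~\ref{counts}. They agree exactly with the counts for Algorithm 2 in Table 2 of \cite{Wang}, and for $m=1$ with those in its Table 1. To leading order, there are $\frac16k^3+\frac12mk^2$ multiplications. The baseline in \cite{Wang} performs one symmetric elimination and then, for each response, two triangular solves and an evaluation of the fitted vector. This costs $\frac16k^3+mk^2+mkd$ to leading order.

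\begin{table}[ht]
\centering
\caption{Operations in Algorithm~\ref{alg} for one subset and $m$ responses.}
\label{counts}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{cl}
\hline
$+$ & $\frac16k^3-\frac16k+m\left(\frac12k^2+\frac12k\right)$\\
$\times$ & $\frac16k^3+\frac12k^2-\frac53k+1+m\left(\frac12k^2+\frac32k-1\right)$\\
$\div$ & $k-1$\\
\hline
\end{tabular}
\end{table}

\subsect{4.3 Discussion}

Relative to \cite{Wang}, the covariance identities, the inverse matrix, the partitioned determinant and the auxiliary sequences have all been removed. The more demanding comparison is with two classical routes.

The first is the textbook proof of Gram's formula. The projection theorem supplies a residual $\bu$ orthogonal to the predictors. Subtracting the corresponding combination of rows turns the last row of $\Rxy$ into $(0,\dots,0,\|\bu\|^2)$, and expansion gives Eq.~(\ref{main}). This says nothing yet about the algorithm. One must still show that elimination meets no zero pivot, and evaluate the determinants a second time to identify the last pivot. In Lemma 1 the two row reductions are the same one. The projection theorem and one determinant evaluation drop out, and Eq.~(\ref{key}) gives the existence of the best fit, its error and the positivity of the pivots together.

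The second route first constructs a factorization $\Rxy=LDL^T$. If this is done by Gram--Schmidt, one builds an orthogonal family, expands the data in it, and identifies the coefficients with the numbers produced by elimination. If it is done by completing squares, as Gauss did, one decomposes the quadratic form and then solves a triangular system to show that the minimum is attained. Lemma 1 needs neither a decomposition nor back substitution, because it examines one row at a time. Eq.~(\ref{entries}) is the familiar entrywise form of the factorization, but here it comes afterwards and serves only to organize the computation.

The saving over these classical routes is modest. It consists of the steps just listed, and we claim no new principle. If the projection theorem is granted and only Eq.~(\ref{main}) is wanted, the textbook argument is at least as short as ours. Nor is the algorithm new or the fastest available: Furnival and Wilson \cite{FW} go further by sharing work between subsets.

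\sect{5.\quad CONCLUSION}

Row reduction of a correlation matrix preserves two properties. Each row lists the inner products of a candidate residual, which makes the last pivot both the relative error and the determinant ratio. The unreduced block stays symmetric, which gives the recurrence and its cost. These two observations prove the formula of conditional uncorrelation and the subset selection method of \cite{Wang} in full.

\end{document}
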